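# Gradient and Sharpness Divergence in Gaussian PPO for Arbitrary Environments and Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss of Plasticity (LoP) in Proximal Policy Optimization (PPO) has recently been linked to the collapse of the policy standard deviation $\sigma$. The supporting gradient bound holds in expectation, requires independent samples, and contains two constants whose dependence on $\sigma$ is unknown. We prove a high-probability bound for dependent rollouts with generalized advantage estimation, without any moment condition. When advantages are standardized, no unknown quantity remains. Suppose there are $n\ge4$ action dimensions and the batch has $N$ samples, at most $\ell$ per rollout, whose advantages are not all equal. Then, for every environment and critic, the gradient at the sampling policy has norm at least of order $e^{-C(\ell+\log N)/n}\sqrt n/(\sigma\sqrt N)$. This is optimal up to absolute constants, including the one in the exponent, and no such bound exists for $n=1$. We also show that the sharpness of the batch objective grows as $\sigma^{-2}$, and we give a rate for the collapse of its effective rank.

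## 1 INTRODUCTION

PPO [1] with Gaussian policies is a standard method for reinforcement learning in continuous action spaces. Over long runs it can lose the ability to adapt [2]. Work on this Loss of Plasticity has examined several properties of the objective, among them large gradients, high curvature and low Hessian rank [3, 4].

A small standard deviation $\sigma$ is known to affect policy gradient estimators. Zhao et al. [5] bound the variance of REINFORCE, and Preiss et al. [6] prove a lower bound for scalar linear-quadratic systems. Han and Yang [7] compute the variance for linear and polynomial systems and bound it from above for general ones. For PPO, convergence analyses such as [8] bound the surrogate gradient from above.

The closest work is that of Grieco, D'Elia, Caldarelli and Camoriano [9], who connect $\sigma$ to LoP. Their Theorem 3.1 states that the gradient on a batch of $N$ i.i.d. samples satisfies

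$$
\mathbb E\|\bar g_\theta\|\ge\frac{\sqrt{\kappa_\theta}}{4K_\theta\sqrt{2N}}\,\frac{\sigma_{old}}{\sigma^2}\,\mathbb E\big[\|J_{\mu_\phi}(s)\|_F^2\big]^{1/2}. \tag{1}
$$

Here $J_{\mu_\phi}$ is the Jacobian of the policy mean, $K_\theta$ bounds the kurtosis of $\|\bar g_\theta\|$, and $\kappa_\theta$ is the ratio of the second moments of the per-sample gradient and of the score. They also bound the Hessian of a single sample from below.

Two issues separate (1) from a divergence theorem for PPO. First, $\kappa_\theta$ and $K_\theta$ depend on $\sigma$, and the right-hand side can stay bounded (Remark 3.5). Second, PPO's samples are dependent. They share rollouts, each advantage estimate depends on later actions [10], and standardizing the advantages [11] couples the whole batch. This matters because the per-sample gradients of a rollout can cancel one another (Section 4).

**Contributions.** We determine how much cancellation is possible. The main observation is that an advantage is a scalar while a score is a vector, and that the future enters all earlier advantage estimates through a single number. This leads to:

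- A high-probability version of (1) for dependent rollouts, with clipping and without $K_\theta$ (Theorem 3.1).
- For standardized advantages, lower bounds of order $\sigma^{-1}$ on the gradient and $\sigma^{-2}$ on the batch sharpness, uniformly over environments, critics and networks (Theorems 3.2 and 3.3), and a rate for rank collapse (Corollary 3.4).
- Environments showing that the gradient bound has the right dependence on all of $\sigma,N,\ell,n$, and that the sharpness bound has the right dependence on $\ell/n^2$ (Theorem 4.1).

## 2 BACKGROUND

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Gaussian policies.** Let $\theta=(\phi,\sigma)$ and $\pi_\theta(\cdot|s)=\mathcal N(\mu_\phi(s),\sigma^2I_n)$. The mean is assumed differentiable at $\phi$, and twice differentiable in statements about Hessians. A *block* is a subset of the coordinates of $\phi$, possibly all of them. We write $J(s)$ for the Jacobian of $\mu_\phi(s)$ with respect to a chosen block. The block has *stable rank at least $\nu$* if

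$$\|J(s)\|_F^2\ge\nu\|J(s)\|_{\rm op}^2>0\qquad\text{for all }s.$$

If the network has an additive output bias, that bias is a block with $J(s)=I_n$ and $\nu=n$, whatever the other weights are. A whole affine output layer with input features $h(s)$ also has $\nu=n$, since $JJ^\top=(1+\|h(s)\|^2)I_n$.

**Rollouts.** The policy $\pi_{\theta_{old}}$ generates $M$ independent rollouts of finite length $T$, not necessarily identically distributed. Within a rollout, $\mathcal F_t$ is the information available before the action at time $t$ is drawn, including $s_t$. Thus $a_t=\mu_{\phi_{old}}(s_t)+\sigma_{old}\zeta_t$, where $\zeta_t\sim\mathcal N(0,I_n)$ is independent of $\mathcal F_t$ and is $\mathcal F_{t+1}$-measurable. We assume nothing else about transitions or rewards.

**Advantage estimates.** We allow any real-valued estimates of the form

$$\hat A_t=d_t+\beta_t\hat A_{t+1},\qquad \hat A_T=0,\qquad d_t,\beta_t\ \text{ being }\mathcal F_{t+1}\text{-measurable}. \tag{2}$$

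Generalized advantage estimation (GAE) [10] has this form for any critic fixed before the rollouts. There $d_t$ is the temporal-difference residual, and $\beta_t=\gamma\lambda$, or $0$ at the end of an episode. Any function $\hat A(s_t,a_t)$ also has this form.

**Batches.** A batch consists of $N$ distinct samples, at most $\ell$ from each rollout, at positions chosen independently of the data. We write $I_m$ for the samples from rollout $m$. The i.i.d. model of [9] is the case $\ell=1$ in which each of $N$ identically distributed rollouts contributes one sample, at a uniformly random time.

**The clipped objective.** Fix $\theta$ independently of the batch, and a clipping parameter $\varepsilon\in(0,1)$. Put $r_i=\pi_\theta(a_i|s_i)/\pi_{\theta_{old}}(a_i|s_i)$. The batch objective is the average of $\min\{r_i\hat A_i,\operatorname{clip}(r_i,1-\varepsilon,1+\varepsilon)\hat A_i\}$, and $\bar g_\theta$ is its gradient in $\phi$. Almost surely $r_i\ne1\pm\varepsilon$, and the component of $\bar g_\theta$ on a block is

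$$\frac{\sigma_{old}}{N\sigma^2}\sum_{i=1}^NW_i\,J(s_i)^\top\big(\zeta_i+b(s_i)\big),\qquad b(s):=\frac{\mu_{\phi_{old}}(s)-\mu_\phi(s)}{\sigma_{old}}, \tag{3}$$

where $W_i:=r_i\big(\hat A_i^+\mathbf 1_{\{r_i<1+\varepsilon\}}-\hat A_i^-\mathbf 1_{\{r_i>1-\varepsilon\}}\big)$.

**Standardization.** Implementations commonly replace $\hat A_i$ on each minibatch [11] by

$$\tilde A_i:=\frac{\sqrt N(\hat A_i-\bar A)}{D},\qquad \bar A:=\frac1N\sum_i\hat A_i,\qquad D^2:=\sum_i(\hat A_i-\bar A)^2.$$

We set $\tilde A_i=0$ if $D=0$. Let $\tilde g$ and $\tilde H$ be the gradient and Hessian in $\phi$ of the resulting objective at $\theta=\theta_{old}$, where every PPO update starts. With $J_i$ the full Jacobian at $s_i$, differentiation as in [9] gives

$$\tilde g=\frac1{N\sigma}\sum_i\tilde A_iJ_i^\top\zeta_i, \tag{4}$$

$$\tilde H=\frac1{N\sigma^2}\sum_i\tilde A_iJ_i^\top(\zeta_i\zeta_i^\top-I)J_i+\frac1{N\sigma}\sum_i\tilde A_i\sum_{k=1}^n\zeta_i^{(k)}\nabla_\phi^2\mu_\phi^{(k)}(s_i). \tag{5}$$

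## 3 THEORETICAL ANALYSIS

We treat the gradient norm, the sharpness and the effective rank in turn. Every result holds for all $\sigma>0$ and all data generated as in Section 2.

### 3.1 Divergence of the gradient norm

The first theorem removes the independence and moment assumptions from (1).

**Theorem 3.1.** *Consider a block of stable rank at least $\nu\ge4$, and suppose $\|b(s)\|\le b$ for all $s$. Let $L=\ell(1+b^2+\log\ell)$, or $L=\ell$ if $\theta=\theta_{old}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\bar g_\theta\|\ge c\,\delta^Ce^{-C(L+\log N)/\nu}\,\frac{\sigma_{old}}{\sigma^2\sqrt N}\Big(\frac1N\sum_{i=1}^NW_i^2\|J(s_i)\|_F^2\Big)^{1/2}. \tag{6}$$

*Moreover, if $x_\theta$ is a median of $|W_i|\,\|J(s_i)\|_F$ under the joint law of the batch and a uniform index $i$, then*

$$\mathbb E\|\bar g_\theta\|\ge c\,e^{-CL/\nu}\,\frac{\sigma_{old}}{\sigma^2\sqrt N}\,x_\theta. \tag{7}$$

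**Proof sketch.** By (2), all advantages before time $t$ are affine functions of $\hat A_t$, with coefficients known at time $t$. The partial sum of the earlier gradients therefore lies in one of a few low-dimensional subspaces that are known before $\zeta_t$ is drawn. The next score is typically far from these subspaces, so no scalar multiple of it can cancel much of the partial sum. An anti-concentration inequality then combines the rollouts. The full proof is in Appendix B.

The observation that a step along a random direction can shorten a vector only slightly also underlies Jägersküpper's lower bounds for randomized line search [12]. Here the coefficients depend on future directions, and we need to retain the contribution of every term.

The right-hand side of (6) still depends on the size of the advantages. Our main result shows that standardization removes this last unknown.

**Theorem 3.2.** *Consider a block of stable rank at least $\nu\ge4$ with $0<j_-\le\|J(s)\|_F\le j_+$ for all $s$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, either $D=0$ or*

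$$\|\tilde g\|\ge c\,\delta^Ce^{-C(\ell+\log N)/\nu}\,\frac{j_-^2}{j_+\,\sigma\sqrt N}.$$

*In particular, for $n\ge4$ and any network with an output bias, with probability at least $1-\delta$, either $D=0$ or*

$$\|\tilde g\|\ge c\,\delta^Ce^{-C(\ell+\log N)/n}\,\frac{\sqrt n}{\sigma\sqrt N}. \tag{8}$$

**Proof sketch.** Subtracting $\bar A$ adds one unknown scalar to the argument above. This settles the case in which one rollout carries a noticeable share of $D^2$. Otherwise, we condition on all but a small random fraction $\eta$ of the rollouts. Up to an error of relative order $\eta$, the centered sum is then a sum of independent terms, and its norm is at least of relative order $\sqrt\eta$. The full proof is in Appendix C.

The alternative $D=0$ means that all advantage estimates in the batch coincide. It cannot be excluded in general, since both the reward and the critic could be identically zero.

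### 3.2 Divergence of the sharpness

Theorem 3.2 and Corollary 3.3 of [9] concern the Hessian of one sample and involve three further $\theta$-dependent constants. The optimizer sees the batch Hessian, in which positive and negative curvature can cancel. The next theorem bounds that matrix directly.

**Theorem 3.3.** *Let $n\ge3$ and let the network have an output bias. For every $\delta\in(0,1)$, with probability at least $1-\delta$, either $D=0$ or*

$$\|\tilde H\|_{\rm op}\ge\Gamma_\delta\,\frac{\sqrt n}{\sigma^2\sqrt N},\qquad \Gamma_\delta:=c\,\delta^C\exp\Big(-\frac{C\ell}{n^2}-\frac{C\log N}{n}\Big). \tag{9}$$

**Proof sketch.** On the bias block the second term of (5) vanishes, and we repeat the proof of Theorem 3.2 with the matrices $\zeta\zeta^\top-I$ as scores. They span a space of dimension $n(n+1)/2$, which lowers the cost of each time step from order $1/n$ to order $1/n^2$. See Appendix C.

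### 3.3 Collapse of the effective rank

Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $\tilde H$. Its effective rank at level $\alpha$ is the least $k$ with $\sum_{j\le k}\varsigma_j>(1-\alpha)\sum_j\varsigma_j$. Theorem 3.4 of [9] bounds this by $nN$ as $\sigma\to0$, treating the coefficient of $\sigma^{-2}$ as a fixed nonzero matrix. Theorem 3.3 removes that hypothesis and gives a rate. We write $\|\cdot\|_*$ for the nuclear norm.

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose $\|\sum_kx_k\nabla^2_\phi\mu_\phi^{(k)}(s)\|_*\le h\|x\|$ for all $s$ and all $x\in\mathbb R^n$. With probability at least $1-2\delta$, either $D=0$ or*

$$\frac{\sum_{j>nN}\varsigma_j}{\sum_j\varsigma_j}\le\frac{h\sqrt N}{\Gamma_\delta\sqrt\delta}\,\sigma .$$

*In the latter case the effective rank at level $\alpha$ is at most $nN$ whenever the right-hand side is below $\alpha$.*

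**Proof.** The first term of (5) has rank at most $nN$. By Weyl's inequality, the numerator is at most the nuclear norm of the second term. Since $\sum_i\tilde A_i^2=N$, Cauchy–Schwarz bounds that norm by $(h/\sigma)(N^{-1}\sum_i\|\zeta_i\|^2)^{1/2}$. By Markov's inequality this is at most $(h/\sigma)\sqrt{n/\delta}$ with probability at least $1-\delta$. The denominator is bounded below by (9). ∎

### 3.4 Interpretation and consequences

The exponents of $\sigma$ are exact. If the full Jacobian has Frobenius norm at most $j$, and $h$ is as above, then Cauchy–Schwarz in (4) and (5) gives

$$\mathbb E\|\tilde g\|\le\frac j\sigma,\qquad \mathbb E\|\tilde H\|_{\rm op}\le\frac{j^2(n+1)}{\sigma^2}+\frac{h\sqrt n}{\sigma}.$$

For comparison, the exponents fitted in the experiments of [9] average about $1.24$ and $2.20$.

Because (8) and (9) are uniform, they apply at the start of every PPO iteration, conditionally on the past, however the critic, the weights and the task have changed. For a fixed batch size, improving the critic or regularizing the mean network cannot prevent the divergence as $\sigma\to0$, as long as $D>0$.

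For a diagonal covariance, the bias derivatives are the same sums with rescaled coordinates, so (8) and (9) hold with $\sigma=\max_k\sigma_k$. If an implementation adds $\varepsilon_0$ to the empirical standard deviation, both bounds are multiplied by $D/(D+\varepsilon_0\sqrt N)$.

**Remark 3.5.** Without standardization the gradient need not diverge. Take a one-step task with $\mu_\phi=\phi$, reward $\langle u,a\rangle$ and the exact advantage $\sigma\langle u,\zeta\rangle$. At $\theta_{old}$ the per-sample gradient is $\langle u,\zeta\rangle\zeta$ for every $\sigma$. The hypotheses of (1) hold, but $\kappa_\theta$ is proportional to $\sigma^2$. Han and Yang [7] note the same effect for exact baselines in linear-quadratic control.

**Remark 3.6.** In the i.i.d. model, $K_\theta$ can be removed without any condition on $\nu$ or $b$, by classical symmetrization. For integrable per-sample gradients $g_i$, put $V=(\sum_i\|g_i\|^2)^{1/2}$. Then

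$$\max\Big\{\|\mathbb Eg_1\|,\frac{\mathbb EV}{3\sqrt2N}\Big\}\le\mathbb E\|\bar g_\theta\|\le\|\mathbb Eg_1\|+\frac{2\,\mathbb EV}{N}.$$

The upper bound is the usual symmetrization inequality. For the lower bound, take independent signs $\epsilon_i$ and copies $g_i'$. The $L^2$ norm of a Rademacher sum is at most $\sqrt2$ times its $L^1$ norm [13], so

$$\frac{\mathbb EV}{\sqrt2}\le\mathbb E\Big\|\sum\epsilon_ig_i\Big\|\le\mathbb E\Big\|\sum\epsilon_i(g_i-g_i')\Big\|+N\|\mathbb Eg_1\|\le3\,\mathbb E\Big\|\sum g_i\Big\|.$$

## 4 WORST-CASE ENVIRONMENTS

We now show that the exponential factor in (8), and some restriction on $n$, are necessary.

**Setup.** Take $\mu_\phi(s)=\phi\in\mathbb R^n$ at $\phi=0$, the zero critic, and $\lambda=0$, so that $\hat A_t$ is the reward. The batch consists of $M$ complete rollouts of length $\ell$, and $N=M\ell$.

**Theorem 4.1.** *Fix any $\sigma>0$.*

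1. *If $n\ge3$ and $N\ge64$, there is a Markov decision process (MDP) in which, with probability at least $1/2$, $D>0$ and*
$$\|\tilde g\|\le Ce^{-c(\ell+\log N)/n}\frac{\sqrt n}{\sigma\sqrt N}.$$
2. *If $n\ge3$ and $\ell\ge Cn^2\log n$, there is an MDP in which, with probability at least $1/2$, $D>0$ and*
$$\|\tilde H\|_{\rm op}\le Ce^{-c\ell/n^2}\frac{\sqrt n}{\sigma^2\sqrt N}.$$
3. *If $n=1$, $M=1$ and $\ell=3$, there is an MDP in which $D>0$ and $\tilde g=0$ almost surely.*

**Proof sketch.** In one environment, the state stores the running gradient sum and the reward drives it towards zero. The rule is that of least mean squares [14], closely related to the randomized Kaczmarz method [15]. A second environment rewards only unusually small perturbations, which gives the factor $N^{-1/n}$. For $n=1$ the last reward can cancel the sum exactly. See Appendix D.

## 5 CONCLUSIONS

With standardized advantages and at least four action dimensions, the gradient and sharpness of PPO diverge as $\sigma^{-1}$ and $\sigma^{-2}$ for every environment and critic, unless the advantage estimates all coincide. The worst possible cancellation in the gradient is a factor $e^{-\Theta((\ell+\log N)/n)}$.

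The absolute constants are not optimized and are too conservative for numerical prediction. Like (1), our bounds do not cover parameters already fitted to the same batch, and they concern indicators of LoP rather than the speed of adaptation itself. We leave open the gradient bound for $n\in\{2,3\}$ and whether the term $(\log N)/n$ is needed in (9).

## References

[1] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[2] S. Dohare et al. Loss of plasticity in deep continual learning. *Nature* 632, 2024.

[3] C. Lyle et al. Understanding plasticity in neural networks. ICML, 2023.

[4] A. Lewandowski, H. Tanaka, D. Schuurmans, M. C. Machado. Directions of curvature as an explanation for loss of plasticity. arXiv:2312.00246, 2023.

[5] T. Zhao, H. Hachiya, G. Niu, M. Sugiyama. Analysis and improvement of policy gradient estimation. NeurIPS, 2011.

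[6] J. A. Preiss, S. M. R. Arnold, C.-Y. Wei, M. Kloft. Analyzing the variance of policy gradient estimators for the linear-quadratic regulator. arXiv:1910.01249, 2019.

[7] H. Han, H. Yang. Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. ICML, 2026. arXiv:2602.01460.

[8] L. Doering et al. Towards convergence of PPO: an approximate ascent approach. arXiv:2602.03386, 2026.

[9] A. V. Grieco, E. D'Elia, E. Caldarelli, R. Camoriano. Bridging exploration and loss of plasticity in on-policy reinforcement learning. arXiv:2610.36309, 2026.

[10] J. Schulman, P. Moritz, S. Levine, M. Jordan, P. Abbeel. High-dimensional continuous control using generalized advantage estimation. ICLR, 2016.

[11] S. Huang et al. The 37 implementation details of proximal policy optimization. ICLR Blog Track, 2022.

[12] J. Jägersküpper. Lower bounds for hit-and-run optimization. Technical Report CI-229/07, University of Dortmund, 2007.

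[13] R. Latała, K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.* 109, 1994.

[14] B. Widrow, M. E. Hoff. Adaptive switching circuits. IRE WESCON Convention Record, 1960.

[15] T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.

[16] M. Kanter. Probability inequalities for convex sets and multidimensional concentration functions. *J. Multivariate Anal.* 6, 1976.

[17] L. H. Y. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[18] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

## A USEFUL RESULTS

We condition on the batch positions and discard rollouts that contribute no sample, so that $M\le N$. Symmetric matrices are regarded as a Euclidean space with the Frobenius norm.

A *score* is a measurable map $\psi(s,\zeta)$ into a Euclidean space, and $\psi_i:=\psi(s_i,\zeta_i)$. For a subspace $E$ with orthogonal projection $\Pi$, put

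$$u(\psi,E):=\frac{\|\Pi\psi\|^2}{\|\psi-\Pi\psi\|^2},$$

with $u=\infty$ if the denominator vanishes. We call the score *$(p,\vartheta)$-spread* if

$$\mathbb E_\zeta\big[(1+2u(\psi(s,\zeta),E))^p\big]\le e^\vartheta$$

for every $s$ and every $E$ of dimension at most $3$.

### A.1 Gaussian scores are spread

**Lemma A.1.** *Let $\zeta$ be standard normal, $y$ a fixed vector, and $Q=(\zeta+y)^\top\Sigma(\zeta+y)$, where $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge k>0$. Then $\mathbb P(Q\le xk)\le(ex)^{k/2}$ for all $x>0$. Moreover, $U:=\max\{1,k/(e^3Q)\}$ satisfies $\mathbb EU^q\le1+e^{-k}$ for $0<q\le k/4$.*

*Proof.* If $\lambda_j$ are the eigenvalues of $\Sigma$, then for $t>0$

$$\mathbb Ee^{-tQ}\le\prod_j(1+2t\lambda_j)^{-1/2}\le(1+2t)^{-k/2}.$$

The shift $y$ only contributes factors at most one, and $1+2t\lambda\ge(1+2t)^\lambda$ for $\lambda\in[0,1]$. Markov's inequality with $t=1/(2x)$ gives the first claim. It follows that $\mathbb P(U>z)\le e^{-k}z^{-k/2}$ for $z\ge1$. Integrating gives $\mathbb EU^q\le1+e^{-k}q/(k/2-q)\le 1+e^{-k}$. ∎

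**Lemma A.2.**

1. *If $J(s)$ has stable rank at least $\nu\ge4$ and $\|b(s)\|\le b$, then $J(s)^\top(\zeta+b(s))$ is $(\nu/1600,\,1+b^2)$-spread.*
2. *If $n\ge3$, then $\zeta\zeta^\top-I$ is $(cn,\,C/n)$-spread.*

*Proof.* Fix $s$ and $E$, and write $Y=\|\Pi\psi\|^2$ and $Q=\|\psi-\Pi\psi\|^2$.

(1) Rescale so that $\|J\|_{\rm op}=1$. The matrix $J(I-\Pi)J^\top$ lies between $0$ and $I$ and has trace at least $\nu-3\ge k:=\nu/4$. With $U$ from Lemma A.1,

$$1+2Y/Q\le U\exp(2e^3Y/k).$$

The matrix $J\Pi J^\top$ is dominated by a projection of rank at most $3$, so $\mathbb Ee^{Y/4}\le2^{3/2}e^{b^2/2}$. For $p=k/400$ we have $2p\le k/4$ and $4e^3p/k\le1/4$. Cauchy–Schwarz gives

$$\mathbb E(1+2Y/Q)^p\le\big(2\cdot2^{3/2}e^{b^2/2}\big)^{1/2}\le e^{1+b^2}.$$

(2) First let $n\ge5$ and $k=n/6$. Split $\zeta=(x,y)$ with $x$ of dimension $\lfloor(n-3)/2\rfloor$. Then $\dim x\ge k$ and $\dim y-3\ge k$. For $B\in E$, let $B'$ be its upper-right block. Then

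$$\|\psi-B\|_F\ge\|xy^\top-B'\|_F\ge\Big\|\,\|x\|\,y-\frac{B'^\top x}{\|x\|}\Big\|\ge\|x\|\operatorname{dist}(y,E_x),$$

where $E_x=\{B'^\top x:B\in E\}$ has dimension at most $3$. So $Q\ge Q_1Q_2$, with $Q_1=\|x\|^2$ and $Q_2=\operatorname{dist}(y,E_x)^2$. Lemma A.1 applies to $Q_1$ and, conditionally on $x$, to $Q_2$. With the corresponding $U_1,U_2$,

$$1+2Y/Q\le U_1U_2(1+z^2),\qquad z^2:=2e^6Y/k^2.$$

Take $p=k/2100$ and $q=3p$, so that $qz\le\sqrt Y/24$. Since $\log(1+z^2)\le\min\{z,z^2\}$ and $e^t-1\le te^t$,

$$(1+z^2)^q\le1+qz^2e^{qz}\le1+\frac Cn\,Ye^{\sqrt Y/24}.$$

For symmetric $B$ with $\|B\|_F=1$, we can write $\langle B,\psi\rangle=\sum_j\lambda_j(g_j^2-1)$ with independent standard normal $g_j$ and $\sum_j\lambda_j^2=1$. The chi-square moment generating function gives $\mathbb Ee^{\pm\langle B,\psi\rangle/4}\le e^{1/8}$. As $\sqrt Y$ is at most a sum of three terms $|\langle B,\psi\rangle|$, Hölder's inequality gives $\mathbb Ee^{\sqrt Y/12}\le2e^{1/8}$. Hence $\mathbb E(1+z^2)^q\le1+C/n$. Another application of Hölder yields

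$$\mathbb E(1+2Y/Q)^p\le\big((1+e^{-k})^2(1+C/n)\big)^{1/3}\le e^{C/n}.$$

For $n\in\{3,4\}$, choose a symmetric $B\perp E$ of unit norm. Then $Q\ge\langle B,\psi\rangle^2$, and some $|\lambda_j|\ge1/2$. The variable $g_j^2$ gives mass at most $\sqrt a$ to any interval of length $a$. Thus $\mathbb P(Q\le t)\le2t^{1/4}$ and $\mathbb EQ^{-1/8}\le C$. Since $Y\le\|\psi\|^2$, Cauchy–Schwarz gives $\mathbb E(1+2Y/Q)^{1/16}\le C$. ∎

### A.2 Cancellation within a rollout

**Lemma A.3.** *Let $\psi$ be $(p,\vartheta)$-spread. Fix a rollout $m$ and a sigma-algebra $\mathcal G$ independent of it. Let $w,z$ be $\mathcal G$-measurable vectors, $A_0$ a constant, and $\alpha$ an arbitrary real random variable. Define $P_0$, weights $\omega_i$ and an integer $K$ in one of three ways:*

- *(a) $P_0=w$, $\ \omega_i=W_i$, $\ K=\ell$ (or $K=1$ if $\theta=\theta_{old}$);*
- *(b) $P_0=w+\alpha z$, $\ \omega_i=\hat A_i-A_0$, $\ K=1$;*
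- *(c) $P_0=w+\alpha z$, $\ \omega_i=\hat A_i-\alpha$, $\ K=1$.*

*Then there is a random variable $\Lambda\ge1$ with $\mathbb E\Lambda^p\le(Ke^\vartheta)^\ell$ such that, almost surely,*

$$\Big\|P_0+\sum_{i\in I_m}\omega_i\psi_i\Big\|^2\ge\frac1{2\Lambda}\sum_{i\in I_m}\omega_i^2\|\psi_i\|^2.$$

*Proof.* Number the samples of $I_m$ by increasing times $t_1<t_2<\cdots$. Put $P_j=P_0+\sum_{i\le j}\omega_i\psi_i$ and $\mathcal H_j=\mathcal G\vee\mathcal F_{t_j}$. Iterating (2), for $i<j$ we have

$$\hat A_i=x_i+y_i\hat A_j,$$

where $x_i,y_i$ (which depend on $j$), $\psi_i$ and $r_i$ are all $\mathcal H_j$-measurable.

We claim that $P_{j-1}$ lies in a union of at most $K$ subspaces, each $\mathcal H_j$-measurable and of dimension at most $3$. With sums over $i<j$, in case (b) it lies in the span of

$$w+\sum(x_i-A_0)\psi_i,\qquad\sum y_i\psi_i,\qquad z,$$

and in case (c) it lies in the span of

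$$w+\sum x_i\psi_i,\qquad\sum y_i\psi_i,\qquad z-\sum\psi_i.$$

In case (a), each $W_i$ with $i<j$ is an $\mathcal H_j$-measurable piecewise affine function of $\hat A_j$, with at most one breakpoint, and with none if $\theta=\theta_{old}$. So $P_{j-1}$ is such a function with at most $K$ pieces, and each piece lies in a subspace of dimension at most $2$. This proves the claim.

Let $u_j$ be the maximum of $u(\psi_j,E)$ over these subspaces. Since $\zeta_{t_j}$ is independent of $\mathcal H_j$,

$$\mathbb E[(1+2u_j)^p\mid\mathcal H_j]\le Ke^\vartheta.$$

The variables $u_1,\dots,u_{j-1}$ are $\mathcal H_j$-measurable. By successive conditioning, $\Lambda:=\prod_j(1+2u_j)$ has the stated moment bound.

Now let $\Pi$ project onto one of the subspaces that contains $P_{j-1}$. Put $a=\|P_{j-1}\|$, $f=\|\Pi\omega_j\psi_j\|$ and $g=\|(I-\Pi)\omega_j\psi_j\|$. Then $f^2\le u_jg^2$ and $\|P_j\|^2\ge(a-f)^2+g^2$. By Cauchy–Schwarz,

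$$a^2\le\big(|a-f|+\sqrt{u_j}\,g\big)^2\le(1+2u_j)\big((a-f)^2+g^2/2\big).$$

Also $(f^2+g^2)/2\le(1+2u_j)g^2/2$. Adding the two inequalities gives

$$(1+2u_j)\|P_j\|^2\ge\|P_{j-1}\|^2+\tfrac12\omega_j^2\|\psi_j\|^2.$$

Multiply by $\prod_{i<j}(1+2u_i)\ge1$ and telescope. ∎

### A.3 Cancellation between rollouts

The next lemma is a self-normalized form of the Kolmogorov–Rogozin inequality. Dimension-free inequalities of this type are classical [16]. We give a short proof using the concentration technique of Stein's method [17].

**Lemma A.4.** *Let $Y_1,\dots,Y_M$ be independent random vectors with independent copies $Y_m'$. Let $S=w_0+\sum_mY_m$ with $w_0$ fixed, and $\Delta_m=\|Y_m-Y_m'\|$. With probability at least $1-\delta$,*

$$\|S\|^2\ge\frac{\delta^2}{16}\sum_m\min\{\Delta_m,\|S\|\}^2.$$

*Proof.* Generate each pair first, and use an independent fair sign $\epsilon_m$ to decide which member is $Y_m$. Condition on the pairs. Then $S=v_0+\sum_m\epsilon_mv_m$ with fixed vectors satisfying $\|2v_m\|=\Delta_m$. Let $S^m=S-2\epsilon_mv_m$.

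Fix $\rho>0$. Put $G(\rho)^2=\sum_m\min\{\Delta_m,\rho\}^2$, and let $\Phi$ be the projection onto the centered ball of radius $2\rho$. For all $x,y$,

$$\langle x-y,\Phi(x)-\Phi(y)\rangle\ge\mathbf 1_{\{\|x\|\le\rho\}}\,\|x-y\|\min\{\|x-y\|,\rho\}.$$

Indeed, $\Phi$ is monotone, so the left side is nonnegative. If $\|x\|\le\rho$, let $x'$ be the point of the segment $[x,y]$ at distance $\min\{\|x-y\|,\rho\}$ from $x$. Then $\Phi$ fixes $x$ and $x'$, and monotonicity applied to $x',y$ gives the bound.

Apply this with $x=S$ and $y=S^m$. Multiply by $t_m=\min\{1,\rho/\Delta_m\}$, sum over $m$ and take expectations. Since $(S,S^m)$ is exchangeable,

$$\mathbb P(\|S\|\le\rho)\,G(\rho)^2\le2\,\mathbb E\Big\langle\sum_m2t_m\epsilon_mv_m,\Phi(S)\Big\rangle\le4\rho\,G(\rho).$$

The function $G(\rho)/\rho$ is continuous, nonincreasing and tends to zero at infinity. So $\{\rho>0:G(\rho)\ge4\rho/\delta\}$ is either empty or an interval $(0,\rho_*]$. In the second case $\mathbb P(\|S\|\le\rho_*)\le\delta$. Whenever $\|S\|$ lies outside this set, the asserted inequality holds. ∎

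**Lemma A.5.** *Let $\psi$ be $(p,\vartheta)$-spread and let $w_0,z,A_0$ be deterministic. Let $S=w_0+\sum_i\omega_i(\psi_i-z)$, where $\omega_i,K$ are as in Lemma A.3(a) with $z=0$, or as in Lemma A.3(b). On an enlarged probability space there are $\Lambda_m\ge1$ with $\mathbb E\Lambda_m^p\le2(Ke^\vartheta)^\ell$ such that, with probability at least $1-\delta$,*

$$\|S\|^2\ge\frac{\delta^2}{32}\sum_m\frac1{\Lambda_m}\sum_{i\in I_m}\omega_i^2\|\psi_i\|^2. \tag{10}$$

*Proof.* The vectors $Y_m=\sum_{i\in I_m}\omega_i(\psi_i-z)$ are independent. Both $S$ and $Y_m-Y'_m$ have the form $w+Y_m$ with $w$ independent of rollout $m$. Apply Lemma A.3 to each, with $\alpha=-\sum_{i\in I_m}\omega_i$ in case (b), and let $\Lambda_m$ be the larger of the two factors. Then

$$\min\{\Delta_m,\|S\|\}^2\ge\frac1{2\Lambda_m}\sum_{i\in I_m}\omega_i^2\|\psi_i\|^2,$$

and Lemma A.4 gives (10). ∎

## B PROOF OF THEOREM 3.1

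Take $\psi=J(s)^\top(\zeta+b(s))$ and $S=\sum_iW_i\psi_i$. By (3), $\|\bar g_\theta\|\ge\sigma_{old}\|S\|/(N\sigma^2)$. Lemmas A.2 and A.5 give (10) with $p=\nu/1600$ and $\mathbb E\Lambda_m^p\le2e^L$.

By Markov's inequality and a union bound, $\max_m\Lambda_m\le(2Ne^L/\delta)^{1/p}$ outside an event of probability $\delta$. Conditionally on $s_i$, apply Lemma A.1 with $\Sigma=JJ^\top/\|J\|_{\rm op}^2$ and $k=\operatorname{tr}\Sigma\ge\nu$. This gives

$$\mathbb P\big(\|\psi_i\|^2\le x\|J(s_i)\|_F^2\big)\le(ex)^{\nu/2},\qquad 0<x\le1/e. \tag{11}$$

Take $x=e^{-1}(\delta/N)^{2/\nu}$ and a union bound over $i$. With probability at least $1-3\delta$,

$$\|S\|^2\ge\frac{\delta^2}{32e}\Big(\frac\delta N\Big)^{2/\nu}\Big(\frac{\delta}{2Ne^L}\Big)^{1/p}\sum_iW_i^2\|J(s_i)\|_F^2.$$

Replacing $\delta$ by $\delta/3$ proves (6).

For (7), call a sample $i\in I_m$ good if

$$|W_i|\,\|J(s_i)\|_F\ge x_\theta,\qquad\Lambda_m\le(16e^L)^{1/p},\qquad\|\psi_i\|^2\ge\|J(s_i)\|_F^2/(3e).$$

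Average over the data, the batch positions and a uniform index. The three conditions fail with probability at most $1/2$, $1/8$ and $1/9$, respectively. The fraction of good samples therefore has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Use (10) with $\delta=1/14$. With probability at least $1/14$ we obtain $\|S\|^2\ge c\,e^{-CL/\nu}Nx_\theta^2$, which proves (7). ∎

## C PROOFS OF THEOREMS 3.2 AND 3.3

Both theorems follow from one lemma on centered advantages.

**Lemma C.1.** *Let $\psi$ be $(p,\vartheta)$-spread, with $\mathbb E_\zeta\psi(s,\zeta)=0$ and $\mathbb E_\zeta\|\psi(s,\zeta)\|^2\le v^2$ for all $s$. Let $\delta\in(0,1)$ and $0<v_0\le v$ satisfy $\mathbb P(\min_i\|\psi_i\|<v_0)\le\delta$. Put $\Lambda_*=(2Ne^{\vartheta\ell}/\delta)^{1/p}$ and $S=\sum_i(\hat A_i-\bar A)\psi_i$. With probability at least $1-8\delta$,*

$$\|S\|\ge\frac{\delta^{7/2}v_0^2}{1024\,v\Lambda_*}\,D.$$

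*Proof.* Define

$$\tau=\frac{\delta v_0}{v\sqrt{32\Lambda_*}}\le1,\qquad\eta=\frac{\tau^2\delta^2}{128},\qquad D_m^2=\sum_{i\in I_m}(\hat A_i-\bar A)^2.$$

The claim is that $\|S\|\ge\tau^2\delta^{3/2}vD/32$, which is trivial if $D=0$. We discard events of total probability at most $8\delta$. The first is $\{\min_i\|\psi_i\|<v_0\}$.

*Step 1: individual rollouts.* For each $m$, apply Lemma A.3(c) with $\alpha=\bar A$, $w=\sum_{i\notin I_m}\hat A_i\psi_i$ and $z=-\sum_{i\notin I_m}\psi_i$. Outside an event of probability $\delta$, all the factors $\Lambda$ are at most $\Lambda_*$. Hence

$$\|S\|\ge\tau v\max_mD_m. \tag{12}$$

*Step 2: a conditionally independent sum.* Select each rollout independently with probability $\eta$, independently of the data. Let $R$ be the set of batch samples in the selected rollouts. Let $A_0$ be the mean of $\hat A_i$ over $i\notin R$, or zero if there are no such samples. Put $Z_{\rm in}=\sum_{i\in R}\psi_i$ and $Z_{\rm out}=\sum_{i\notin R}\psi_i$. Since $\bar A-A_0=N^{-1}\sum_{i\in R}(\hat A_i-A_0)$,

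$$S=S_0-(\bar A-A_0)Z_{\rm in},\qquad S_0:=\sum_{i\notin R}(\hat A_i-A_0)\psi_i+\sum_{i\in R}(\hat A_i-A_0)\Big(\psi_i-\frac{Z_{\rm out}}N\Big).$$

Conditionally on the selection and on the unselected rollouts, $S_0$ has the form required in Lemma A.5, case (b). Outside events of total probability $2\delta$, inequality (10) holds and all its factors are at most $\Lambda_*$. Therefore

$$\|S_0\|\ge\tau v\Big(\sum_{i\in R}(\hat A_i-A_0)^2\Big)^{1/2}. \tag{13}$$

*Step 3: the errors.* We have $\mathbb E|R|=\eta N$. The scores are martingale differences within each rollout and are independent across rollouts, so $\mathbb E\|Z_{\rm in}\|^2\le\eta Nv^2$. Conditionally on the data, $X:=\sum_{i\in R}(\hat A_i-\bar A)$ has mean zero and variance at most $\eta\sum_m|I_m|D_m^2\le\eta ND^2$. Thus, outside events of total probability $3\delta$,

$$|R|\le\eta N/\delta\le N/2,\qquad\|Z_{\rm in}\|^2\le\eta Nv^2/\delta,\qquad X^2\le\eta ND^2/\delta.$$

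As $\bar A-A_0=X/(N-|R|)$, it follows that

$$|\bar A-A_0|\,\|Z_{\rm in}\|\le2vD\eta/\delta,\qquad|\bar A-A_0|\sqrt{|R|}\le2D\eta/\delta. \tag{14}$$

*Step 4: two cases.* If $\max_mD_m^2>\delta\eta D^2/4$, then (12) gives

$$\|S\|\ge\tfrac12\tau vD\sqrt{\delta\eta}\ge\tau^2\delta^{3/2}vD/32.$$

Otherwise, conditionally on the data, $\sum_{i\in R}(\hat A_i-\bar A)^2$ has mean $\eta D^2$ and variance at most $\eta\sum_mD_m^4\le\delta\eta^2D^4/4$. By Chebyshev's inequality it is at least $\eta D^2/2$ outside a final event of probability $\delta$. Combining this with (13), (14) and the triangle inequality,

$$\|S\|\ge\tau vD\Big(\sqrt{\frac\eta2}-\frac{2\eta}\delta\Big)-\frac{2vD\eta}{\delta}\ge vD\Big(\frac{\tau^2\delta}{16}-\frac{4\eta}{\delta}\Big)=\frac{\tau^2\delta\,vD}{32}.$$

Both cases give the claim. ∎

**Proof of Theorem 3.2.** Take $\psi=J(s)^\top\zeta$. By Lemma A.2 and (11), Lemma C.1 applies with

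$$p=\nu/1600,\qquad\vartheta=1,\qquad v=j_+,\qquad v_0^2=e^{-1}(\delta/N)^{2/\nu}j_-^2.$$

If $D>0$, the component of (4) on the block equals $S/(D\sigma\sqrt N)$. Substitute these values and replace $\delta$ by $\delta/8$. For the output bias, $\nu=n$ and $j_-=j_+=\sqrt n$. ∎

**Proof of Theorem 3.3.** Take $\psi=\zeta\zeta^\top-I$. It has mean zero, and $v^2:=\mathbb E\|\psi\|_F^2=n(n+1)$. Moreover,

$$\|\psi\|_F^2=(\|\zeta\|^2-1)^2+n-1\ge\|\zeta\|^4/2.$$

By Lemma A.1 and a union bound, we may take $v_0=n(\delta/N)^{2/n}/(e\sqrt2)$. Lemma A.2 gives $p=cn$ and $\vartheta=C/n$. After replacing $\delta$ by $\delta/8$, Lemma C.1 yields $\|S\|_F\ge\Gamma_\delta\,nD$ with probability at least $1-\delta$.

The mean is affine in the bias. So if $D>0$, the corresponding $n\times n$ principal submatrix of (5) is $S/(D\sigma^2\sqrt N)$. The operator norm of $\tilde H$ is at least that of this submatrix, and $\|S\|_{\rm op}\ge\|S\|_F/\sqrt n$. This proves (9). ∎

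## D PROOF OF THEOREM 4.1

In this setup $\zeta_t=a_t/\sigma$, so rewards and transitions may depend on $\zeta_t$. Let $f(\zeta)=\zeta$ for the gradient and $f(\zeta)=(\zeta\zeta^\top-I)/\sqrt2$ for the Hessian. Put

$$A_\Sigma=\sum_i\hat A_i,\qquad X=\sum_i\hat A_if(\zeta_i),\qquad Z=\sum_if(\zeta_i),\qquad S=X-\frac{A_\Sigma Z}N.$$

Then $D^2=\sum_i\hat A_i^2-A_\Sigma^2/N$. If $D>0$, we have $\tilde g=S/(D\sigma\sqrt N)$ for the first choice of $f$, and $\tilde H=\sqrt2S/(D\sigma^2\sqrt N)$ for the second.

*First construction.* The vector $F=(1,f(\zeta))$ has identity second-moment matrix. Its dimension is $k=n+1$ for the gradient and $k=1+n(n+1)/2$ for the Hessian. Gaussian hypercontractivity [18] gives $\mathbb Eq^4\le81(\mathbb Eq^2)^2$ for every polynomial $q(\zeta)$ of degree at most two. By Cauchy–Schwarz,

$$\mathbb E[\|F\|^2\langle x,F\rangle^2]\le81k\|x\|^2.$$

Let the state store the time, a fair sign $\epsilon$ drawn at the start, and a vector $P_t$ with $P_0=0$. Define

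$$\hat A_0=\epsilon,\qquad\hat A_t=-\frac{\langle P_t,F_t\rangle}{81k}\quad(t\ge1),\qquad P_{t+1}=P_t+\hat A_tF_t.$$

Then $\mathbb E\|P_1\|^2=k$. For $t\ge1$, expanding the square gives

$$\mathbb E\|P_{t+1}\|^2\le\Big(1-\frac1{81k}\Big)\mathbb E\|P_t\|^2.$$

The sign makes $P_\ell$ centered, and the sum of $P_\ell$ over the rollouts is $(A_\Sigma,X)$. With $\rho^2=(1-1/(81k))^{\ell-1}$, we get

$$\mathbb E[A_\Sigma^2+\|X\|^2]\le Mk\rho^2,\qquad\mathbb E\|Z\|^2\le Nk.$$

With probability at least $3/4$, neither variable exceeds eight times its bound. Suppose $\ell\ge16k$. Since $\sum_i\hat A_i^2\ge M$, on this event $D^2\ge M/2$ and $\|S\|\le2\rho\sqrt{8Mk}$. Hence

$$\|S\|/D\le8\rho\sqrt k\le C\sqrt k\,e^{-c\ell/k}. \tag{15}$$

For the Hessian, $k\le n^2$, so the right side is at most $Cne^{-c\ell/n^2}$. When $\ell\ge Cn^2\log n$, a factor $\sqrt n$ is absorbed by halving $c$. This proves part 2.

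*Second construction.* Take $f(\zeta)=\zeta$ and choose $R_N$ with $\mathbb P(\|\zeta\|\le R_N)=4/N$. Let $x=3(4/N)^{1/n}$. If $x\le1$, then

$$\mathbb P(\|\zeta\|\le x\sqrt n)\ge\mathbb P(|\zeta^{(1)}|\le x)^n\ge(x/3)^n=4/N,$$

so $R_N\le x\sqrt n$. If $x>1$, Markov's inequality gives $R_N\le\sqrt{2n}\le x\sqrt{2n}$. In both cases $R_N\le C\sqrt n\,N^{-1/n}$.

Let each state be a fresh fair sign $\epsilon_i$, and set $\hat A_i=\epsilon_i\mathbf 1_{\{\|\zeta_i\|\le R_N\}}$. Then $\mathbb EA_\Sigma^2=4$, $\mathbb E\|X\|^2\le4R_N^2$ and $\mathbb E\|Z\|^2=Nn$. With probability at least $1-3/8-e^{-4}>1/2$, none of these variables exceeds eight times its bound and some reward is nonzero. On this event $D^2\ge1-32/N\ge1/2$, and

$$\|S\|/D\le C\big(R_N+\sqrt{n/N}\big)\le C\sqrt n\,N^{-1/n}. \tag{16}$$

If $\ell\ge\max\{16(n+1),\log N\}$, part 1 follows from (15). Otherwise $(\ell+\log N)/(2n)\le C+(\log N)/n$, and it follows from (16).

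*Scalar actions.* Let the state store the earlier actions, and put $\bar\zeta=(\zeta_0+\zeta_1+\zeta_2)/3$. Set

$$\hat A_0=0,\qquad\hat A_1=1,\qquad\hat A_2=-\frac{\zeta_1-\bar\zeta}{\zeta_2-\bar\zeta},$$

with $\hat A_2=0$ on the null event where the denominator vanishes. Then $D>0$, and $S=\sum_t\hat A_t(\zeta_t-\bar\zeta)=0$ almost surely. This proves part 3. ∎
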